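# Exact Quantitative Resilience of Generalized Integrators in Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vehicle with some actuators that no longer obey the controller may still reach its target, but more slowly. Quantitative resilience is the worst ratio between the minimal reach times before and after such a malfunction. Bouvier, Xu and Ornik showed that for an integrator of order $k$ starting at rest it equals $r_q^{1/k}$, where $r_q$ is the value for the first-order system. We determine it when the initial state is arbitrary and the system must stop at its target. If the first-order system is resilient and the set of nominal forces is symmetric about the origin, the value is the smallest positive root $\rho_k(r_q)$ of an explicit Hankel determinant. This holds for any number of lost actuators, and the value does not change when the poles move along the nonpositive real axis. Without symmetry, $\rho_k(r_q)$ is the best lower bound for linear systems with $r_q>0$, real nonpositive spectrum and a minimal polynomial of degree $k$, and a causal controller guarantees it. Complex poles are covered for $k=2$. For maneuvers from rest, we obtain exact values under actuator lags and for a class of nonlinear systems containing rigid bodies.

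***Index terms***— quantitative resilience, time-optimal control, linear systems, moment problem

## 1 Introduction

Safety-critical vehicles carry spare actuators so that a fault need not end their mission. One severe fault is the *loss of control authority*, in which some actuators produce arbitrary inputs that the controller can measure but cannot choose. The remaining actuators must then cancel these inputs and also steer the vehicle, which takes longer.

Bouvier, Xu and Ornik [1, 2] measure this delay by *quantitative resilience*, the worst ratio of the nominal to the malfunctioning reach time. Using their geometric result [3], they compute its value $r_q$ for a resilient first-order integrator losing one actuator by two linear programs. They deduce the value $r_q^{1/k}$ for the integrator of order $k$ [2, Theorems 1–3]. This result requires pure integrators that start at rest. They explain why their method stops at nonzero initial derivatives [2, Remark 2] and at actuator lags [2, Section 8.2.5].

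Bouvier and Ornik [4, 5] later defined quantitative resilience for linear systems steered to the origin from arbitrary states, and bounded it with Lyapunov functions. Their lower bounds need a Hurwitz matrix and a fully actuated state, so they exclude integrators. For nonlinear systems, Padmanabhan and Ornik approximate an energy-based metric [6] and construct controllers reaching a neighborhood of the target [7]. These works give no exact ratio of reach times beyond the setting of [2].

This paper makes three contributions.

1. We compute the quantitative resilience of $P(d/dt)\,y=Bu+Cw$ over all initial states, where $P$ has degree $k$ and real nonpositive roots. If the first-order system is resilient and the nominal forces are symmetric, it equals $\rho_k(r_q)$, whatever the roots (Theorem 3). For instance,
$$\rho_2(r_q)=\frac{r_q}{1+\sqrt{2(1-r_q)}}.$$
So a malfunction with $r_q=0.99$ delays a double integrator by at most about $0.5\%$ from rest, but by up to about $15\%$ if it is already moving.
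2. Without symmetry, we show that $\rho_k(r_q)$ is a lower bound for every linear system with $r_q>0$ whose state matrix is annihilated by such a polynomial (Theorem 2). For $k=2$, Theorems 2 and 3 allow complex roots in the closed left half-plane. We also give an exact variational formula for arbitrary drift, assuming that the undesirable inputs can be canceled (Theorem 1).
3. For maneuvers from rest, we extend the formula of [2] to time-homogeneous nonlinear systems and to actuator lags. We also find the best dimension-free bound for transfers between equilibria of linear systems with $r_q>0$ (Section 6).

Several of our tools are classical. Canceling the opponent's input pointwise comes from pursuit games [8], and support functions of reachable sets are standard in time-optimal control [9]. Korobov and Sklyar [10] expressed the minimal time of a scalar integrator from a given state through Hankel determinants, using Markov's moment problem [11]; Proposition 3 applies their method. The function $\rho_k$ describes how much the $L^1$ norm of a polynomial can concentrate, a type of question studied in [12, 13]. Lemma 2 is a comparison principle of the kind known for Müntz systems [14], and Theorem 4 uses the time scaling familiar in robotics [15].

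Section 2 states the problem and Section 3 characterizes the reach times. Section 4 constructs $\rho_k$, and Section 5 proves the main theorem. Section 6 treats maneuvers from rest, and Section 7 applies the results to an octocopter. Two lemmas are proved in the appendices.

*Notation:* Sums and differences of sets are elementwise, and $K^\circ$ is the interior of $K$. The support function of a compact convex set $K$ is $h_K(\eta):=\max_{z\in K}\langle\eta,z\rangle$. We write $D:=d/dt$, and $\Pi_k$ for the real polynomials of degree less than $k$. Input signals are measurable. When a value of $Bu$ is prescribed, we take the admissible $u$ of least norm, which preserves measurability.

## 2 Preliminaries and Problem Statement

Let $U\subset\mathbb R^m$ and $W\subset\mathbb R^p$ be nonempty, compact and convex. Consider
$$\dot x=Ax+Bu+Cw,\qquad x(0)=x_0\in\mathbb R^n,\qquad u(t)\in U,\quad w(t)\in W.\tag{1}$$
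Before the malfunction the controller chooses $u$ and $w$. Afterwards it chooses only $u$. Our main object is the *generalized integrator*
$$P(D)\,y=Bu+Cw,\qquad y(t)\in\mathbb R^n,\tag{2}$$
where $P$ is a real monic polynomial of degree $k$. The case $P(s)=s^k$ is that of [2], while negative roots model drag and actuator lags. With $x=(y,\dot y,\dots,y^{(k-1)})\in\mathbb R^{nk}$, system (2) takes the form (1). Its block companion matrix satisfies $P(A)=0$, and the inputs act on the last block.

**Definition 1:** The *nominal* and *malfunctioning reach times* are
$$T_N^*(x_0):=\inf_{u,\,w}\{T\ge0:x(T)=0\},\qquad T_M^*(x_0):=\sup_w\,\inf_u\{T\ge0:x(T)=0\}.$$

**Definition 2** ([4, 5])**:** The *quantitative resilience* of (1) is
$$R_q:=\inf\Big\{\frac{T_N^*(x_0)}{T_M^*(x_0)}:0<T_N^*(x_0)<\infty\Big\}\in[0,1].$$
An infimum of such ratios over the empty set is taken to be $1$.

As in [2], the control in $T_M^*$ may depend on the whole signal $w$. A controller is *causal* if $u(t)$ depends only on $x_0$ and on the values of $w$ on $[0,t]$.

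Let $X:=CW$ and $Y:=BU$, so that $X+Y$ is the set of nominal forces. We assume throughout that $-X\subseteq Y$, meaning that every undesirable input can be canceled. For linear systems we also exclude the trivial case where $X$ is a point. Define
$$h_N(\eta):=h_Y(\eta)+h_X(\eta),\qquad h_M(\eta):=h_Y(\eta)-h_X(-\eta),\qquad \omega:=h_N-h_M=h_{X-X}.\tag{3}$$
Then $0\le h_M\le h_N$, and $\omega$ is a seminorm. Set
$$r_q:=\max\{r\in[0,1]:r\,h_N\le h_M\}.\tag{4}$$
Section 3 confirms that this is the quantitative resilience of $\dot x=Bu+Cw$ computed in [2]. It is unchanged when an injective linear map is applied to both $B$ and $C$. In particular, (2) and its state-space form have the same $r_q$.

We have $r_q<1$ because $X$ is not a point. The first-order system is *resilient* when $-X\subseteq Y^\circ$ (compare [2, Proposition 6]). In that case $r_q$ is the minimum of $h_M/h_N$ on the unit sphere, and it is positive.

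When $r_q>0$ we write $\kappa:=1/r_q$ and $a:=\kappa-1$, so that $\omega\le a\,h_M$. Comparing support functions gives
$$r(X+Y)-X\subseteq Y\quad\text{for }0\le r\le r_q,\qquad\qquad a^{-1}(X-X)-X\subseteq Y.\tag{5}$$
Thus a controller that reads $w(t)$ can give $Bu(t)+Cw(t)$ any value in $r(X+Y)$ or in $a^{-1}(X-X)$.

**Problem 1:** Express the quantitative resilience $R_q$ of (2) in terms of $r_q$.

**Remark 1:** In [2] the final velocity is free. With arbitrary initial velocities that convention gives the value zero for $y^{(k)}=Bu+Cw$ whenever $k,n\ge2$, which is why Definition 1 requires the system to stop.

To see this, choose $\eta$ with $h_N(\eta)>h_M(\eta)$, a force $z\in X+Y$ with $\langle\eta,z\rangle=h_N(\eta)$, and a unit vector $e\perp\eta$. Let $\dot y(0)=Le$ and let all other initial data vanish. The nominal system passes through $Le+z/k!$ at time $1$. Against a constant $w$ minimizing $\langle\eta,Cw\rangle$, passing through this point at time $T$ requires
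$$T^kh_M(\eta)\ge h_N(\eta)\qquad\text{and}\qquad L(T-1)\le c\,(T^k+1),$$
with $c$ independent of $L$. These inequalities force $T\to\infty$ as $L\to\infty$.

## 3 Dynamics of the Initial and Malfunctioning Systems

In this section $A$ is arbitrary. For $\eta\in\mathbb R^n$ let $\eta_t:=e^{-A^\top t}\eta$. We use the following standard fact [9]: if $K$ is compact and convex, then $\{\int_0^Te^{-At}z(t)\,dt:z(t)\in K\}$ is compact and convex, with support function $\eta\mapsto\int_0^Th_K(\eta_t)\,dt$.

**Proposition 1:** For $T\ge0$,
$$T_N^*(x_0)\le T\iff-\langle\eta,x_0\rangle\le\int_0^Th_N(\eta_t)\,dt\quad\text{for all }\eta,$$
$$T_M^*(x_0)\le T\iff-\langle\eta,x_0\rangle\le\int_0^Th_M(\eta_t)\,dt\quad\text{for all }\eta.$$
The infimum defining $T_N^*(x_0)$ is attained when it is finite.

*Proof.* The condition $x(T)=0$ reads $-x_0=\int_0^Te^{-At}(Bu+Cw)\,dt$. For a given $w$, it holds for some $u$ if and only if
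$$-\langle\eta,x_0\rangle\le\int_0^T\big(h_Y(\eta_t)+\langle\eta_t,Cw(t)\rangle\big)\,dt\quad\text{for all }\eta.$$
The integrand is at least $h_M(\eta_t)\ge0$, so the set of such $T$ is empty or a closed half-line. Hence $T_M^*(x_0)\le T$ exactly when the inequality holds for all $w$ and all $\eta$. For fixed $\eta$, the minimum of its right side over $w$ is $\int_0^Th_M(\eta_t)\,dt$. The nominal statements follow by replacing $(Y,X)$ with $(X+Y,\{0\})$. ∎

Suppose the controller executes a nominal plan of duration $T$ and ignores the malfunction. The final state then belongs to
$$E(T):=\Big\{\int_0^Te^{A(T-t)}v(t)\,dt:v(t)\in X-X\Big\}.$$
The next theorem shows that, in the worst case over initial states, one cannot do better than to follow this plan and then correct the error.

**Theorem 1:** For every matrix $A$ and all $0<T<S$, the following are equivalent.

(i) Every $x_0$ with $T_N^*(x_0)\le T$ satisfies $T_M^*(x_0)\le S$.

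(ii) For every $\eta$,
$$\int_0^T\omega(\eta_t)\,dt\le\int_T^Sh_M(\eta_t)\,dt.\tag{6}$$

(iii) Every $\xi\in E(T)$ satisfies $T_M^*(\xi)\le S-T$.

Consequently,
$$\frac1{R_q}=1+\sup_{T>0}\ \sup_{\xi\in E(T)}\frac{T_M^*(\xi)}{T}.\tag{7}$$

*Proof.* The maximum of $-\langle\eta,x_0\rangle$ over $\{T_N^*\le T\}$ is $\int_0^Th_N(\eta_t)\,dt$. By Proposition 1, (i) says that this is at most $\int_0^Sh_M(\eta_t)\,dt$ for every $\eta$. Subtracting $\int_0^Th_M(\eta_t)\,dt$ from both sides gives (6).

The vector $\eta_T$ ranges over $\mathbb R^n$ when $\eta$ does. So Proposition 1 also shows that $T_M^*(\xi)\le S-T$ if and only if $-\langle\eta_T,\xi\rangle\le\int_T^Sh_M(\eta_t)\,dt$ for all $\eta$. If $\xi\in E(T)$ is generated by $v$, then $\langle\eta_T,\xi\rangle=\int_0^T\langle\eta_t,v(t)\rangle\,dt$. Maximizing $-\langle\eta_T,\xi\rangle$ over $v$ shows that (iii) is equivalent to (6).

Finally, for $\sigma>1$ we have $1/R_q\le\sigma$ exactly when (i) holds with $S=\sigma T$ for every $T>0$. Together with (iii), this proves (7). ∎

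For $A=0$, condition (6) becomes $Th_N\le Sh_M$, so $R_q=r_q$. If moreover $W=[w^{min},w^{max}]$ has length $\delta$, then (7) becomes
$$1/r_q=1+\delta\max\{T_M^*(C),\,T_M^*(-C)\},$$
which is the formula of [2, Theorem 2]. Evaluating (7) in higher order requires an extremal problem for polynomials.

## 4 A Moment Problem

Fix $k\ge1$ and $r\in(0,1)$. In this section $\kappa=1/r$ and $a=\kappa-1$.

**Definition 3:** Define polynomials $c_j(\rho)$ by the power series
$$(1-\zeta)^{1/2}\,(1-\rho\zeta)^{(-1)^k\kappa/2}=1-\sum_{j\ge1}c_j(\rho)\,\zeta^j.\tag{8}$$
Then $\rho_k(r)$ is the smallest positive root of the Hankel determinant
$$H_k(\rho):=\det\big(c_{k-i-j}(\rho)\big)_{0\le i,j<\lceil k/2\rceil}.$$

The next two propositions show that this root exists and is the first switching time of a step function. We will use that a nonzero step function orthogonal to $\Pi_k$ changes sign at least $k$ times. Otherwise some element of $\Pi_k$ would have the same sign wherever the step function is nonzero.

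**Proposition 2:** There exist $0=\tau_0<\tau_1<\dots<\tau_k<\tau_{k+1}=1$ such that the function
$$\phi:=a\ \text{ on }[0,\tau_1),\qquad\phi:=(-1)^i\ \text{ on }[\tau_i,\tau_{i+1})\quad(1\le i\le k)$$
is orthogonal to $\Pi_k$ on $[0,1]$. The polynomial $q^*(t):=\prod_{i=2}^k(\tau_i-t)$ is positive on $[0,\tau_1]$ and satisfies
$$a\int_0^{\tau_1}|q^*|=\int_{\tau_1}^1|q^*|.\tag{9}$$

*Proof.* For $\rho\in[0,1)$ let $M(\rho)$ be the maximum of $\int_0^\rho q\,\big/\int_\rho^1|q|$ over the unit sphere of $\Pi_k$. The function $M$ is continuous, $M(0)=0$, and $M(\rho)\ge\rho/(1-\rho)$. So there is $\tau_1\in(0,1)$ with $M(\tau_1)=1/a$. Let $q_0$ be a maximizer.

The functional $q\mapsto\int_{\tau_1}^1|q|-a\int_0^{\tau_1}q$ is nonnegative on $\Pi_k$ and vanishes at $q_0$. It is differentiable there because $q_0$ has finitely many zeros. Its derivative vanishes, so the function $\phi$ equal to $a$ on $[0,\tau_1)$ and to $-\operatorname{sgn}q_0$ on $[\tau_1,1]$ is orthogonal to $\Pi_k$.

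Now $\phi$ changes sign at least $k$ times, while $q_0$ has at most $k-1$ zeros. Hence $\phi$ changes sign at $\tau_1$ and at exactly $k-1$ later points $\tau_2,\dots,\tau_k$. Equation (9) is the identity $\int_0^1\phi\,q^*=0$. ∎

**Proposition 3:** For any points as in Proposition 2, $\tau_1=\rho_k(r)$.

*Proof.* Let $0<\rho\le\tau_1$ and $L:=\rho/\tau_1$. Extend $\phi$ by zero beyond $1$, and define on $[0,1]$
$$v(t):=\kappa\,\mathbf 1_{[0,\rho)}(t)-\phi(t/L),\qquad\theta:=\tfrac12\big(1+(-1)^kv\big).$$
Almost everywhere, $v(t)=\operatorname{sgn}q^*(t/L)$ on $[0,L]$ and $v=0$ on $(L,1]$. So $0\le\theta\le1$. The orthogonality of $\phi$ gives
$$\int_0^1\theta(t)\,t^{j-1}dt=\frac{1+(-1)^k\kappa\rho^j}{2j},\qquad1\le j\le k.$$

Consider
$$\Phi(z):=\exp\Big(-\int_0^1\frac{\theta(t)}{z-t}\,dt\Big).$$
This function is analytic off $[0,1]$, is real on the rest of the real axis, and tends to $1$ at infinity. For $\operatorname{Im}z>0$ the exponent has imaginary part in $[0,\pi)$, so $\operatorname{Im}\Phi(z)\ge0$. By the Nevanlinna representation theorem [11], a function with these properties has the form
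$$\Phi(z)=1-\int_{[0,1]}\frac{d\mu(t)}{z-t}$$
for a finite nonnegative measure $\mu$.

By the moment identities, $\Phi(1/\zeta)$ agrees with the left side of (8) up to order $\zeta^k$. Therefore $c_j(\rho)=\int t^{j-1}d\mu$ for $1\le j\le k$. After reversing rows and columns,
$$H_{2l+1}(\rho)=\det\Big(\int t^{i+j}d\mu\Big)_{0\le i,j\le l},\qquad H_{2l}(\rho)=\det\Big(\int t^{i+j+1}d\mu\Big)_{0\le i,j<l},$$
according as $k=2l+1$ or $k=2l$.

Each maximal interval $(\alpha,\beta)$ on which $\theta=1$ contributes the factor $(z-\beta)/(z-\alpha)$ to $\Phi$. If $\rho<\tau_1$, the interval $(L,1]$ contributes $\sqrt{(z-1)/(z-L)}$. Then $\Phi$ is not rational, so $\mu$ has infinite support and $H_k(\rho)>0$.

If $\rho=\tau_1$, then $\theta$ is the indicator function of $l$ intervals, and $\mu$ consists of atoms at their left endpoints. For $k=2l+1$ the matrix has size $l+1$ and rank at most $l$. For $k=2l$ the first interval starts at $0$, so the matrix has size $l$ and rank at most $l-1$. In both cases $H_k(\tau_1)=0$. ∎

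We have $2H_1=1-\kappa\rho$ and $8H_2=1-2\kappa\rho-\kappa(\kappa-2)\rho^2$. This gives the first two of the formulas
$$\rho_1(r)=r,\qquad\rho_2(r)=\frac r{1+\sqrt{2(1-r)}},\qquad\rho_k(\tfrac12)=\sin^2\frac{\pi}{2(k+1)}.\tag{10}$$
For the third, $a=1$. The sign of the Chebyshev polynomial of the second kind of degree $k$, moved to $[0,1]$, is classically orthogonal to $\Pi_k$. So we may take $\tau_i=\sin^2\frac{i\pi}{2(k+1)}$.

Our controller needs a pointwise form of the orthogonality of $\phi$. For $s<t_1<\dots<t_k$, let
$$\ell_i(s;t):=\prod_{j\ne i}\frac{s-t_j}{t_i-t_j}$$
be the Lagrange coefficients. The sign of $\ell_i(s;t)$ is $(-1)^{i-1}$.

**Lemma 1:** There are increasing smooth diffeomorphisms $\gamma_i:[0,\tau_1]\to[\tau_i,\tau_{i+1}]$, $1\le i\le k$, such that $s<\gamma_1(s)<\dots<\gamma_k(s)$ and
$$\gamma_i'(s)=(-1)^{i-1}a\,\ell_i\big(s;\gamma(s)\big).\tag{11}$$

*Proof.* View (11) as a differential equation with initial values $\gamma_i(0)=\tau_i$. Its right side is smooth and positive on the open set $\{s<\gamma_1<\dots<\gamma_k\}$. Put $\gamma_0(s):=s$. Let $[0,s^*)$ be the largest interval on which the solution exists and satisfies $\gamma_i<\tau_{i+1}$ for all $0\le i\le k$. Then $0<s^*\le\tau_1$.

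By strict monotonicity, each $\gamma_i$ has a limit at $s^*$ in $(\tau_i,\tau_{i+1}]$. These limits are distinct, so the solution extends past $s^*$. By maximality, $\gamma_j(s^*)=\tau_{j+1}$ for some $j$.

For $q\in\Pi_k$, Lagrange's formula and (11) give
$$a\,q(s)+\sum_{i=1}^k(-1)^i\gamma_i'(s)\,q(\gamma_i(s))=0.\tag{12}$$
Integrating over $[0,s^*]$ shows that the restriction of $\phi$ to $\bigcup_{i=0}^k[\tau_i,\gamma_i(s^*)]$ is orthogonal to $\Pi_k$. Hence so is its restriction to $\bigcup_{i=0}^k(\gamma_i(s^*),\tau_{i+1})$.

At most $k$ of the latter intervals are nonempty, so this restriction changes sign at most $k-1$ times. It must therefore vanish. Thus $\gamma_i(s^*)=\tau_{i+1}$ for every $i$, and in particular $s^*=\tau_1$. ∎

Taking absolute values in (12) and integrating yields
$$a\int_0^{\rho_k(r)}|q|\le\int_{\rho_k(r)}^1|q|\qquad\text{for all }q\in\Pi_k.\tag{13}$$
By (9) and (13), $[0,\rho_k(r)]$ is the shortest initial interval of $[0,1]$ that can carry a fraction $r$ of the $L^1$ norm of a nonzero polynomial of degree less than $k$.

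## 5 Quantitative Resilience

**Definition 4:** A real monic polynomial is *admissible* if its roots are real and nonpositive, or if it has degree two and its roots have nonpositive real parts.

We first bound $R_q$ from below, with no symmetry assumption. For real roots the controller is explicit. It records the error made by the lost actuators during the nominal maneuver, and then replays it $k$ times with alternating signs, using the time changes of Lemma 1.

**Theorem 2:** Assume that $r_q>0$ and that $P(A)=0$ for an admissible polynomial $P$ of degree $k$. From any $x_0$ with $T_N^*(x_0)<\infty$, a causal controller brings (1) to the origin at time $T_N^*(x_0)/\rho_k(r_q)$, for every undesirable input. In particular,
$$R_q\ge\rho_k(r_q).$$

*Proof.* We may assume that $T:=T_N^*(x_0)>0$. Let $(u_N,w_N)$ be a time-optimal nominal input, and let $S:=T/\rho_k(r_q)$. On $[0,T]$, apply $u=u_N$ and record
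$$v(s):=C\big(w(s)-w_N(s)\big)\in X-X.$$
Then $e^{-AT}x(T)=\int_0^Te^{-As}v(s)\,ds$. It suffices to find a signal $z:[T,S]\to a^{-1}(X-X)$, depending only on $v$, such that
$$\int_T^Se^{-At}z(t)\,dt=-\int_0^Te^{-As}v(s)\,ds.\tag{14}$$
Indeed, by (5) the controller can causally enforce $Bu+Cw=z$ on $[T,S]$, and then $x(S)=0$.

*Real roots.* Apply Lemma 1 with $r=r_q$, and let $t_i(s):=S\gamma_i(s/S)$ for $s\in[0,T]$. The images of these $k$ maps tile $[T,S]$. Write $\ell_i(s):=\ell_i(s;t(s))$. Lagrange coefficients are invariant under scaling, so $t_i'(s)=(-1)^{i-1}a\,\ell_i(s)$.

Lemma 2 in Appendix A provides continuous functions $\beta_i:[0,T]\to(0,1]$ with
$$e^{-As}=\sum_{i=1}^k\beta_i(s)\,\ell_i(s)\,e^{-At_i(s)}.$$
Define
$$z(t_i(s)):=\frac{(-1)^i\beta_i(s)}{a}\,v(s).$$
This value lies in $a^{-1}(X-X)$ because $X-X$ is convex and symmetric. Changing variables on each tile gives
$$\int_T^Se^{-At}z(t)\,dt=-\int_0^T\sum_{i=1}^k\beta_i(s)\,\ell_i(s)\,e^{-At_i(s)}\,v(s)\,ds,$$
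which is (14).

*Complex roots.* Here $k=2$ and the roots are $-\alpha\pm\mathrm i\beta$, with $\alpha\ge0$ and $\beta>0$. For each $\eta$ there are vectors $\eta',\eta''$ such that
$$\eta_t=e^{\alpha t}\big(\cos(\beta t)\,\eta'+\sin(\beta t)\,\eta''\big).$$
The seminorm $(b_1,b_2)\mapsto\omega(b_1\eta'+b_2\eta'')$ is the support function of a symmetric planar convex set. Such a set is a limit of symmetric polygons, and these are sums of symmetric segments. Hence $e^{-\alpha t}\omega(\eta_t)$ is a uniform limit of nonnegative combinations of functions $|\sin(\beta t+\varphi)|$.

By (10), $S-T=\big(a+\sqrt{2a(a+1)}\big)T$. Lemma 3 in Appendix B then gives the middle inequality in
$$a\int_0^T\omega(\eta_t)\,dt\le a\int_0^Te^{\alpha(T-t)}\omega(\eta_t)\,dt\le\int_T^Se^{\alpha(T-t)}\omega(\eta_t)\,dt\le\int_T^S\omega(\eta_t)\,dt.$$
The possible left sides of (14) form a compact convex set with support function $a^{-1}\int_T^S\omega(\eta_t)\,dt$. The possible right sides form a set with support function $\int_0^T\omega(\eta_t)\,dt$. The first set therefore contains the second, and (14) is solvable. ∎

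We now come to the main result. It solves Problem 1 for symmetric nominal forces, and it shows that Theorem 2 is optimal for every $k$ and every $r_q\in(0,1)$.

**Theorem 3:** Consider (2) with $P$ of degree $k$ and any number of lost actuators. Assume that $-X\subseteq Y^\circ$ and that $X+Y$ is symmetric about the origin. If $P$ is admissible, then
$$R_q=\rho_k(r_q).$$
For an arbitrary $P$ we have $R_q\le\rho_k(r_q)$, and $R_q=0$ if $P$ has a root with positive real part.

*Proof.* Let $F(t)\in\mathbb R^n$ be the last block of $\eta_t$. It solves $P(-D)F=0$ because $P(A)=0$. The companion system is controllable from its last block, so the map $\eta\mapsto F$ is injective. Both spaces have dimension $nk$, so every solution arises in this way. Thus (6) holds for all $\eta$ exactly when
$$\int_0^T\omega(F(t))\,dt\le\int_T^Sh_M(F(t))\,dt\qquad\text{whenever }P(-D)F=0.\tag{15}$$

Let $\nu$ minimize $h_M/h_N$ on the unit sphere, so that $\omega(\nu)=a\,h_M(\nu)>0$. By symmetry $h_N$ is even, and hence so is $h_M=h_N-\omega$. Taking $F=f\nu$, we see that (15) implies
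$$a\int_0^T|f|\le\int_T^S|f|\qquad\text{for all real }f\text{ with }P(-D)f=0.\tag{16}$$

Suppose that $\rho_k(r_q)<\rho<R_q$. By Theorem 1, (16) holds with $T=\rho S$ for every $S>0$. After rescaling time,
$$a\int_0^\rho|g|\le\int_\rho^1|g|\qquad\text{whenever }S^kP(-D/S)\,g=0.$$
Let $g_S$ be the solution whose derivatives of order less than $k$ at $0$ agree with those of $q^*$. As $S\to0$, the coefficients of $S^kP(-D/S)$ tend to those of $(-D)^k$, so $g_S\to q^*$ uniformly on $[0,1]$. We obtain $a\int_0^\rho|q^*|\le\int_\rho^1|q^*|$. This contradicts (9), since $\rho>\tau_1$.

Hence $R_q\le\rho_k(r_q)$. For admissible $P$, Theorem 2 gives the reverse inequality.

Finally, let $P(\lambda)=0$ with $\operatorname{Re}\lambda>0$. Then $f(t)=\operatorname{Re}e^{-\lambda t}$ is a nonzero solution that is integrable on $[0,\infty)$. For large $T$ it violates (16) for every $S$, so $R_q=0$ by Theorem 1. ∎

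The upper bound holds against controllers that know $w$ in advance, while the lower bound is achieved causally. So for admissible $P$ the value is the same in both information settings.

The symmetry assumption concerns only the total force. For box constraints it says that the center of the box produces zero force, and individual actuators may be one-sided.

**Remark 2:** For $P(s)=s^k$, worst initial states in Theorem 3 are explicit. Choose $v\in X-X$ with $\langle\nu,v\rangle=\omega(\nu)$, and let $z:=v+v/a$. By (5), $z\in X+Y$, and $\langle\nu,z\rangle=\kappa h_M(\nu)$. Let $x_0$ be the initial state of the braking arc $y(t)=z(t-T)^k/k!$, so that $T_N^*(x_0)\le T$.

Put $S=T/\rho_k(r_q)$, and let $\eta$ correspond to $F(t)=q^*(t/S)\,\nu$. By (9),
$$-\langle\eta,x_0\rangle=\int_0^T\langle F,z\rangle\,dt=\int_0^Sh_M(F)\,dt.$$
Since $h_M(F)>0$ almost everywhere, Proposition 1 gives $T_M^*(x_0)\ge S$. When one actuator is lost, this arc is collinear with $C$, as is the worst direction in [2, Theorem 1].

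Without symmetry, the double integrator losing one actuator still needs only two reach times.

**Proposition 4:** Consider $\ddot y=Bu+Cw$ with $W$ an interval of length $\delta$, and let $\xi:=(\delta C/2,\ \delta C)$. Then
$$1/R_q=1+\max\{T_M^*(\xi),\,T_M^*(-\xi)\}.$$

*Proof.* Since $\pm\xi\in E(1)$, equation (7) gives the inequality $\ge$. Conversely, let $S>1$ satisfy $T_M^*(\pm\xi)\le S-1$. The computation in the proof of Theorem 1 gives
$$\delta\,\Big|\int_0^1\langle F,C\rangle\,dt\Big|\le\int_1^Sh_M(F)\,dt\qquad\text{for every affine }F.\tag{17}$$
The criterion (15) did not use symmetry, and affine functions are preserved by time scaling. So it suffices to prove (15) for $T=1$. This is (17) with the absolute value inside the integral.

The two inequalities coincide unless $q:=\langle F,C\rangle$ changes sign at some $t_0\in(0,1)$. In that case apply (17) to $F(1+S-t)$. The right side is unchanged. On $[0,1]$ the function $q(1+S-t)$ has constant sign and absolute value at least $|q(t)|$, because $1+S-t-t_0\ge|t-t_0|$. This proves (15). ∎

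For $n=1$, the function $h_M$ is the support function of an interval, so $T_M^*$ is the classical minimal time of a double integrator. Let $\kappa'\le\kappa<\infty$ be the two values of $h_N(\pm1)/h_M(\pm1)$. Proposition 4 then gives
$$1/R_q=\kappa+\sqrt{\kappa(\kappa+\kappa'-2)}.$$
This equals $1/\rho_2(r_q)$ only when $\kappa'=\kappa$, so symmetry cannot be dropped from Theorem 3.

## 6 Systems Starting at Rest

We return to the mission of [2], in which the system starts at rest at $y_0$ and must reach a position $y_1$ with any final velocity. Let $T_{k,N}^*$ and $T_{k,M}^*$ be the corresponding reach times. Let $r_{k,q}$ be the infimum of $T_{k,N}^*/T_{k,M}^*$ over the pairs $(y_0,y_1)$ with $0<T_{k,N}^*<\infty$. No symmetry is assumed in this section.

Consider the nonlinear system
$$y^{(k)}=\Gamma(y,\dot y,\dots,y^{(k-1)})+f(y)+B(y)u+C(y)w,\tag{18}$$
whose position must stay in an open set $\Omega\subseteq\mathbb R^n$. We call it *time-homogeneous* if
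$$\Gamma(y,\theta v_1,\dots,\theta^{k-1}v_{k-1})=\theta^k\,\Gamma(y,v_1,\dots,v_{k-1})\qquad\text{for all }\theta\ge0.$$
For $k=2$ this covers frictionless mechanical systems: $\Gamma$ collects the Coriolis and centrifugal terms, and $f$ the potential forces. Define $r_q(y)$ by (3) and (4) with $X(y):=C(y)W$ and $Y(y):=f(y)+B(y)U$.

**Theorem 4:** Assume that (18) is time-homogeneous, that $\Gamma,f,B,C$ are locally Lipschitz, and that $-X(y)\subseteq Y(y)$ for all $y\in\Omega$. Then
$$r_{k,q}=\inf_{y\in\Omega}r_q(y)^{1/k}.$$

*Proof.* Let $r:=\inf_\Omega r_q$. For the lower bound we may assume $r>0$. Take a nominal trajectory $y$ starting at rest, and let $z:=y^{(k)}-\Gamma\in X(y)+Y(y)$ be its force. The curve $\tilde y(t):=y(r^{1/k}t)$ also starts at rest, and by homogeneity it requires the force $r\,z(r^{1/k}t)$. The first inclusion in (5), applied at $\tilde y(t)$, lets the controller produce this force for any $w(t)$. By uniqueness of solutions the system follows $\tilde y$. Hence $r_{k,q}\ge r^{1/k}$.

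For the upper bound we may assume $r_{k,q}>0$. Fix $\sigma>1/r_{k,q}$ and $y_0\in\Omega$, and evaluate $h_N$ and $h_M$ at $y_0$. Since $\Gamma(y_0,0,\dots,0)=0$, there are $t_0,L>0$ such that every solution starting at rest at $y_0$ exists on $[0,t_0]$ and satisfies
$$\big\|y^{(k)}(t)-f(y_0)-B(y_0)u(t)-C(y_0)w(t)\big\|\le Lt.$$

Let $\eta$ be a unit vector with $h_N(\eta)>0$. Apply a constant nominal input attaining $h_N(\eta)$ for a short time $\varepsilon$, and let $y_1$ be the position reached. Then
$$k!\,\langle\eta,y_1-y_0\rangle\ge\big(h_N(\eta)-L\varepsilon\big)\varepsilon^k>0,$$
so $0<T_{k,N}^*\le\varepsilon$. By the choice of $\sigma$, some control reaches $y_1$ by time $\sigma\varepsilon$ against a constant $w$ minimizing $\langle\eta,C(y_0)w\rangle$. Therefore
$$k!\,\langle\eta,y_1-y_0\rangle\le\big(h_M(\eta)+L\sigma\varepsilon\big)(\sigma\varepsilon)^k.$$
Letting $\varepsilon\to0$ gives $h_N(\eta)\le\sigma^kh_M(\eta)$, which also holds when $h_N(\eta)=0$. So $r_q(y_0)\ge\sigma^{-k}$, and letting $\sigma\to1/r_{k,q}$ completes the proof. ∎

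Actuator lags are not time-homogeneous, but they can also be treated exactly.

**Proposition 5:** Consider (2) with $-X\subseteq Y^\circ$ and $P(s)=s^jQ(s)$, where $j\ge1$ and $Q$ is nonconstant with real negative roots. Then $r_{k,q}=r_q^{1/j}$.

*Proof.* The impulse response $g_Q$ of $1/Q$ is a convolution of decaying exponentials, so it is positive and integrable on $(0,\infty)$. The impulse response $g$ of $1/P$ is then positive too, and
$$G(T):=\int_0^Tg=\frac{T^j}{j!}\int_0^T\Big(1-\frac tT\Big)^jg_Q(t)\,dt.$$
Thus $G(T)/T^j$ is nondecreasing and has a finite positive limit.

Let $d:=y_1-y_0\ne0$, and let $T_{1,N}^*$ and $T_{1,M}^*$ be the reach times of the first-order system for this displacement. We have
$$y(T)-y_0=\int_0^Tg(T-t)\big(Bu(t)+Cw(t)\big)\,dt.$$
The nominal displacements at time $T$ therefore form the set $G(T)(X+Y)$, so $G(T_{k,N}^*)=T_{1,N}^*$.

If $G(T)\ge T_{1,M}^*$, Proposition 1 with $A=0$ gives $d/G(T)-X\subseteq Y$. The controller then reaches $y_1$ at time $T$ by keeping $Bu+Cw=d/G(T)$. If $G(T)<T_{1,M}^*$, some $\eta$ satisfies $\langle\eta,d\rangle>G(T)h_M(\eta)$. A constant $w$ minimizing $\langle\eta,Cw\rangle$ then prevents arrival on $[0,T]$. Hence $G(T_{k,M}^*)=T_{1,M}^*$, and
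$$r_q\le\frac{T_{1,N}^*}{T_{1,M}^*}=\frac{G(T_{k,N}^*)}{G(T_{k,M}^*)}\le\Big(\frac{T_{k,N}^*}{T_{k,M}^*}\Big)^j.$$
As $d$ tends to infinity along a ray, the first-order ratio stays constant and the last inequality becomes an equality in the limit. Taking the infimum over rays proves the claim. ∎

The propeller model of [2, Section 8.2.5] has $P(s)=s^2(s+1/\tau)$. When its first-order system is resilient, its quantitative resilience from rest is therefore $\sqrt{r_q}$ for every time constant $\tau$.

Our last result concerns transfers between equilibria of (1), and it allows any spectrum. It uses delayed and scaled copies of one command, as input shaping does [16].

**Proposition 6:** Let $A$ be arbitrary and $r_q>0$. If $Ax_0=0$, then
$$T_M^*(x_0)\le\lceil1/r_q\rceil\,T_N^*(x_0).$$
For each value of $r_q\in(0,1)$, no smaller constant is valid in all dimensions.

*Proof.* Let $L:=\lceil\kappa\rceil$, and let the nominal force $z$ steer $x_0$ to $0$ in time $T$. Since $Ax_0=0$, the force $z/L$ steers $jx_0/L$ to $(j-1)x_0/L$ in time $T$. By (5) the controller can produce this force. Repeating it $L$ times proves the bound.

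For optimality, consider the following system on $\mathbb R\times\mathbb C^J$:
$$\dot\xi_j=2\pi\mathrm ij\,\xi_j+u+w\quad(0\le j\le J),\qquad|u|\le\frac{\kappa+1}2,\quad|w|\le\frac{\kappa-1}2.$$
Here $h_M$ is the support function associated with a scalar input in $[-1,1]$, and $h_N=\kappa h_M$, so $r_q=1/\kappa$. The input $u+w=\kappa$ steers the equilibrium $(-\kappa,0,\dots,0)$ to the origin in time $1$.

Suppose that a constant $S<L$ were valid for every $J$. By Proposition 1 there would be signals $z_J:[0,S]\to[-1,1]$ with
$$\int_0^Sz_J\,dt=\kappa,\qquad\int_0^Sz_J(t)\,e^{-2\pi\mathrm ijt}\,dt=0\quad(1\le|j|\le J).$$
Let $z$ be a weak-$*$ limit point, extended by zero. Comparing Fourier coefficients gives $\sum_{l\ge0}z(t+l)=\kappa$ for almost every $t\in(0,1)$. For $t$ close to $1$ this sum has at most $L-1<\kappa$ nonzero terms, each at most $1$, which is a contradiction. ∎

## 7 Numerical Example

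The linearized attitude dynamics of the octocopter in [2, Section 8.2.1] are, after rescaling, $\ddot y=\bar B\bar u$ with $\bar u\in[0,1]^8$, $b=0.64$ and
$$\bar B=\begin{bmatrix}-1&0&1&0&0&0&b&-b\\0&1&0&-1&b&-b&0&0\\-1&1&-1&1&0&0&0&0\end{bmatrix}.$$
Every row sums to zero, so $X+Y$ is symmetric even though each input is one-sided.

Suppose the first propeller is lost, so that $C=(-1,0,-1)$. Adding the first and third rows of $Bu=\lambda C$ gives
$$-2\lambda=u_2+u_4+b(u_7-u_8),$$
and hence $-1-b/2\le\lambda\le b/2$. The upper end is attained with $u_3=b/2$ and $u_8=1$. The lower end is attained with $u_3=1-b/2$ and $u_2=u_4=u_7=1$. All other inputs are zero in both cases.

By [2, Theorem 2 and Corollary 2], the first-order system is resilient and $r_q=b/(2+b)=8/33$. The value reported in [2] is $0.1$; we use the one that follows from the printed matrix.

The table lists the worst-case ratio of the malfunctioning to the nominal reach time.

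| Model | From rest, $1/r_{k,q}$ | From any state, $1/R_q$ |
|---|---|---|
| Double integrator, $P(s)=s^2$ | $2.03$ (formula of [2]) | $9.20$ (Theorem 3) |
| Any drag $c>0$, $P(s)=s(s+c)$ | $4.13$ (Proposition 5) | $9.20$ (Theorem 3) |
| Any lag $\tau>0$, $P(s)=s^2(s+1/\tau)$ | $2.03$ (Proposition 5) | $16.3$ (Theorem 3) |
| Nonlinear rigid body | $2.03$ (Theorem 4) | not covered |

The value $9.20$ is $(33+5\sqrt{66})/8$. The value $16.3$ is the reciprocal of the smallest positive root of
$$192\,H_3(\rho)=16(1-\kappa\rho)(1-\kappa\rho^3)-12(1-\kappa\rho^2)^2-(1-\kappa\rho)^4,\qquad\kappa=33/8.$$

The last row uses Euler's equations in a chart of Euler angles, with rotor inertia neglected. The drift is then quadratic in $\dot y$, and the input matrix is $\bar B$ multiplied on the left by an invertible matrix. So $r_q(y)=8/33$ at every attitude.

## 8 Conclusion and Future Work

For resilient generalized integrators with symmetric nominal forces and admissible poles, the single number $r_q$ determines the quantitative resilience over all initial states. When one actuator is lost under box constraints, the computation consists of the linear programs of [2] followed by one polynomial root. The result is also the optimal guarantee for linear systems annihilated by an admissible polynomial of the same degree.

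Two questions remain open here. We do not know whether Theorem 2 holds for complex poles in the closed left half-plane when $k\ge3$. For nonsymmetric forces and $k\ge3$, we have the exact formula (7) and the optimal lower bound, but no reduction to finitely many reach times as in Proposition 4.

## Appendix A: Interpolation of the Matrix Exponential

**Lemma 2:** Assume that $\prod_{j=1}^k(A+\lambda_jI)=0$ with all $\lambda_j\ge0$. For $s<t_1<\dots<t_k$ there are $\beta_1,\dots,\beta_k\in(0,1]$, depending continuously on $(s,t)$, such that
$$e^{-As}=\sum_{i=1}^k\beta_i\,\ell_i(s;t)\,e^{-At_i}.$$

*Proof.* Let $V(t):=\prod_{i<j}(t_j-t_i)$. The Harish-Chandra–Itzykson–Zuber formula [17, 18] states that for all $t,\lambda\in\mathbb R^k$,
$$\det\big(e^{t_i\lambda_j}\big)=\frac{V(t)V(\lambda)}{\prod_{j=1}^{k-1}j!}\,\mathcal I(t),\qquad\mathcal I(t):=\int\exp\Big(\sum_{i,j}t_i\lambda_j|Q_{ij}|^2\Big)dQ,$$
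where $dQ$ is the Haar probability measure on the $k\times k$ unitary matrices. Since all $\lambda_j\ge0$, the function $\mathcal I$ is positive and nondecreasing in each $t_i$.

Let $t^{[i]}$ be $t$ with $t_i$ replaced by $s$, and set $\beta_i:=\mathcal I(t^{[i]})/\mathcal I(t)$. Then $\beta_i\in(0,1]$, and $\beta_i$ is continuous in $(s,t,\lambda)$. Also $V(t^{[i]})/V(t)=\ell_i(s;t)$.

If the $\lambda_j$ are distinct, Cramer's rule shows that the entire function
$$\Psi(\zeta):=e^{\zeta s}-\sum_{i=1}^k\beta_i\,\ell_i(s;t)\,e^{\zeta t_i}$$
vanishes at every $\lambda_j$. So its divided differences at $\lambda_1,\dots,\lambda_j$ vanish for each $j\le k$. By continuity they also vanish when some $\lambda_j$ coincide. In all cases $\prod_j(\zeta-\lambda_j)$ divides $\Psi$, and therefore $\Psi(-A)=0$. ∎

## Appendix B: An Inequality for the Sine

**Lemma 3:** Let $a>0$, and let $I$ and $J$ be adjacent compact intervals of positive lengths with $|I|=\big(a+\sqrt{2a(a+1)}\big)|J|$. Then
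$$a\int_J|\sin t|\,dt\le\int_I|\sin t|\,dt.$$

*Proof.* For $s\ge0$ we have $\int_0^s|\cos t|\,dt\ge s/2$. Indeed, the difference vanishes at $0$, and its interior local minima are at $2\pi/3+j\pi$, with values $2-\sqrt3/2-\pi/3+j(2-\pi/2)>0$. So if $I$ contains a point where $|\sin|=1$, splitting $I$ at that point gives
$$\int_I|\sin|\ge|I|/2\ge a|J|,$$
which suffices.

Otherwise, after a translation by a multiple of $\pi$, we have $I\subset[-\pi/2,\pi/2]$. Let $c:=\max_{t\in I}|t|$ and $q(t):=t\sin(c)/c$. Then $|q|\le|\sin|$ on $[-c,c]$ and $|q|\ge|\sin|$ outside this interval. Also $|\sin t|\le q(c)$ on $[-c,c]$.

A point $t\in J$ at distance $s$ from $I$ satisfies $|t|\le c+s$, and hence $|\sin t|\le q(c+s)$. Moreover, one of $I$ and $-I$ equals $[c-|I|,c]$. Inequality (13) for $k=2$ and $r=1/(1+a)$, after an affine change of variable, gives the middle step in
$$a\int_J|\sin|\le a\int_c^{c+|J|}|q|\le\int_{c-|I|}^c|q|\le\int_I|\sin|.\qquad∎$$
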